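# TWO-SIDED ERROR BOUNDS FOR THE SECANT METHOD AND THE DIMENSIONS 1, 2, 4, 8

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask when the step-length error bounds for the secant method exceed the true error by at most a fixed factor, at every step and for all suitably ordered starting points near a simple zero. For a continuous divided difference on a real space of finite dimension, this can happen only in dimensions 1, 2, 4 and 8. For a symmetric one it can happen only in dimensions 1 and 2. Examples exist in each of these dimensions and in every infinite-dimensional Hilbert space.

AMS Subject Classification: Primary 65H10, 65J15; Secondary 55Q25, 17A35

Key Words: Banach space, Secant method, A posteriori error bound, Hopf invariant, Division algebra

## I. Introduction

We are concerned with the secant iteration

$$x_{n+1}=x_n-\delta f(x_{n-1},x_n)^{-1}f(x_n) \tag{1}$$

for the equation

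$$f(x)=0. \tag{2}$$

Here $f$ acts between real Banach spaces $E\neq\{0\}$ and $\hat E$, and $\delta f$ is a consistent approximation of $f'$. The points $x_{-1},x_0$ are taken near a solution $x^*$ at which $f'(x^*)$ is invertible.

The Banach space theory of (1) goes back to Sergeev [15] and Schmidt [14]. Potra [10], [11] (see also [13]) bounded $\|x_n-x^*\|$ in terms of the computable quantity

$$\pi_n=\|x_n-x_{n-1}\|\,\big(\|x_n-x_{n-1}\|+\|x_{n-1}-x_{n-2}\|\big). \tag{3}$$

Argyros [3] applied Potra's theorem afresh at every step in order to reduce the factor in front of $\pi_n$. In the scalar example of [3], the bounds remain within a small multiple of the true error. This suggests asking when there is also a reverse inequality

$$\|x_n-x^*\|\ge\kappa\,\pi_n, \tag{4}$$

with $\kappa>0$ independent of $n$ and of the starting points. The lower bound in [3, Prop. 5] does not decide this, because it uses the next iterate.

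For a scalar $C^2$ equation, the classical error formula gives (4) as soon as $f''(x^*)\ne0$; see [9] and, for a recent treatment, [17]. Two-sided inequalities of this kind are also the standard route to an exact Q-order [12]. We know of no answer for systems.

We show that (4) restricts the number $N$ of unknowns. If $N$ is finite and $\delta f$ is a continuous divided difference, then (4) can hold from the first step on only for $N=1,2,4,8$. If $\delta f$ is also symmetric, only $N=1,2$ remain (Theorem 2). All these cases occur, and so do all infinite-dimensional Hilbert spaces (Theorem 4).

If $\delta f$ is differentiable at $(x^*,x^*)$ and meets a generic nondegeneracy condition, the restrictions persist when (4) is required only from some fixed step on (Theorem 5). In that case they amount to the theorems of Hopf [5], Bott and Milnor [4] and Kervaire [8] on division algebras. For a merely continuous $\delta f$ there is no algebra, and we use a parity argument together with the theorems of Adams [1] and Hubbuck [6].

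The last section takes up the example of [3] in several dimensions.

## II. Two-sided estimates for the secant method

Let $V\subset E$ be open and convex, and let $f\colon V\to\hat E$ be Fréchet-differentiable.

**Definition 1.** *A mapping $\delta f\colon V\times V\to L(E,\hat E)$ is a consistent approximation of $f'$, with constant $H>0$, if*

$$\|\delta f(x,y)-f'(z)\|\le H(\|x-z\|+\|y-z\|),\qquad x,y,z\in V. \tag{5}$$

*We call it a divided difference if in addition*

$$\delta f(x,y)(x-y)=f(x)-f(y),\qquad x,y\in V, \tag{6}$$

*and symmetric if $\delta f(x,y)=\delta f(y,x)$ for all $x,y$.*

For instance, if $f'$ is Lipschitz, then

$$\delta f(x,y)=\int_0^1f'(x+t(y-x))\,dt \tag{7}$$

is a continuous symmetric divided difference. From now on $\delta f$ always satisfies (5).

The upper bound under discussion is the following; see [10] or [3, Thm. 1].

**Theorem 1** (Potra). *Let $D_0=\delta f(x_{-1},x_0)$ be invertible, and let $D_0^{-1}f$ and $D_0^{-1}\delta f$ satisfy (5) with constant $h_0$. Put $q_0=\|x_0-x_{-1}\|$ and $r_0=\|x_1-x_0\|$, assume $h_0q_0+2\sqrt{h_0r_0}\le1$, and set*

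$$a_0=\frac1{2h_0}\big[(1-h_0q_0)^2-4h_0r_0\big]^{1/2}.$$

*Suppose $V$ contains a closed ball about $x_0$ whose radius exceeds both $q_0$ and $(1-h_0q_0)/(2h_0)-a_0$. Then (1) converges to a solution $x^*$ of (2), and*

$$\|x_n-x^*\|\le c(n)\equiv(a_0^2+\pi_n)^{1/2}-a_0,\qquad n\ge1. \tag{8}$$

Now fix a solution $x^*\in V$ with $f'(x^*)$ invertible. If $h_0$ is kept fixed and the starting points tend to $x^*$, then $a_0\to1/(2h_0)$. Hence $c(n)=(h_0+o(1))\pi_n$, uniformly in $n$. The restarted bound [3, (33)] behaves in the same way. So (4) says exactly that these bounds overestimate the error by a bounded factor.

**Definition 2.** *The estimates are two-sided from step $k$ if there are $\kappa,\rho>0$ such that (4) holds for all $n\ge k$ whenever*

$$\|x_0-x^*\|\le\|x_{-1}-x^*\|\le\rho. \tag{9}$$

*For $k=1$ we simply call them two-sided.*

Some ordering such as (9) is needed, since under (6) the choice $x_{-1}=x^*$ gives $x_1=x^*$ for every nearby $x_0$. Note also that $\kappa$ is common to all starting pairs. The negative results of this section do not assert that $\pi_n/\|x_n-x^*\|$ is unbounded along a single run.

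In the proofs we translate $x^*$ to the origin and multiply $f$ and $\delta f$ by $f'(x^*)^{-1}$. This only translates the iterates. Thus $\hat E=E$, $x^*=0$ and $f'(0)=I$, and $H$ denotes the constant in (5) after this change. By (5), $\delta f(x,x)=f'(x)$ and $f'$ is Lipschitz with constant $2H$. Moreover

$$\|\delta f(x,y)-I\|\le H(\|x\|+\|y\|),\qquad\|f(y)-y\|\le H\|y\|^2. \tag{10}$$

We put

$$m(x,y)=\delta f(x,y)y-f(y),$$

so that (1) reads

$$x_{n+1}=\delta f(x_{n-1},x_n)^{-1}m(x_{n-1},x_n). \tag{11}$$

Choose $\rho_0>0$ such that $8H\rho_0\le1$ and $V$ contains the closed ball of radius $\rho_0$ about $0$.

**Proposition 1.** *If $\|x_0\|\le\|x_{-1}\|\le\rho_0$, then (1) is well defined, and for $n\ge0$*

$$\tfrac45\|m(x_{n-1},x_n)\|\le\|x_{n+1}\|\le\tfrac43\|m(x_{n-1},x_n)\|\le4H\|x_{n-1}\|\,\|x_n\|\le\tfrac12\|x_n\|, \tag{12}$$

$$\tfrac14\|x_{n-1}\|\,\|x_n\|\le\pi_{n+1}\le6\|x_{n-1}\|\,\|x_n\|. \tag{13}$$

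*Consequently, the estimates are two-sided if and only if there are $\kappa>0$ and $\rho\in(0,\rho_0]$ such that*

$$\|m(x,y)\|\ge\kappa\|x\|\,\|y\|\qquad\text{for}\quad\|y\|\le\|x\|\le\rho. \tag{14}$$

Proof. Let $\|y\|\le\|x\|\le\rho_0$. By (10) we have $\|\delta f(x,y)-I\|\le\frac14$ and $\|m(x,y)\|\le3H\|x\|\|y\|$. Banach's lemma and (11) give (12) for $n=0$. The pair $x_0,x_1$ again satisfies the hypothesis, so (12) follows for all $n$ by induction.

By (12), $\|x_{n+1}-x_n\|$ lies between $\frac12\|x_n\|$ and $\frac32\|x_n\|$. Also

$$\tfrac12\|x_{n-1}\|\le\|x_{n+1}-x_{n-1}\|\le\|x_{n+1}-x_n\|+\|x_n-x_{n-1}\|\le\tfrac72\|x_{n-1}\|.$$

Multiplying gives (13). The last assertion follows from (12) and (13). ∎

If (9) and (14) hold and $x_0\ne0$, the run has exact Q-order $\varphi=(1+\sqrt5)/2$. Indeed, the numbers $\lambda_n=\log\|x_{n+1}\|-\varphi\log\|x_n\|$ satisfy $\lambda_n=-\lambda_{n-1}/\varphi+O(1)$ and are therefore bounded; cf. [9], [12].

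We need two results from topology. Let $2\le\dim E=N<\infty$, and let $S$ be a sphere about $0$ in the norm of $E$. Radial projection identifies $S$ with $S^{N-1}$ and preserves antipodes. It also retracts $E\setminus\{0\}$ onto $S$, so continuous maps $S\to E\setminus\{0\}$ have a degree. A continuous map $g\colon S\times S\to E\setminus\{0\}$ has *type* $(d_1,d_2)$ if $g(\cdot,y)$ has degree $d_1$ and $g(x,\cdot)$ has degree $d_2$. Since $S$ is connected, these numbers do not depend on $x$ and $y$.

**(T1)** *If a map of type $(d_1,d_2)$ exists with $d_1d_2$ odd, then $N\in\{2,4,8\}$.*

The Hopf construction turns such a map into a map $S^{2N-1}\to S^N$ of Hopf invariant $\pm d_1d_2$ [16, Ch. I, §5]. By Adams' theorem [1], [2], an odd Hopf invariant occurs only for these $N$.

**(T2)** *If a map of type $(1,1)$ exists with $g(x,y)=g(y,x)$, then $N=2$.*

Such a map makes $S^{N-1}$ a homotopy commutative H-space. By Hubbuck's theorem [6], a noncontractible connected finite complex with this structure has the homotopy type of a torus.

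Put $M(a)=\delta f(a,0)-I$. If $\delta f$ is continuous, then (10) gives

$$s^{-1}m(a,sy)=(\delta f(a,sy)-I)y-s^{-1}(f(sy)-sy)\longrightarrow M(a)y\qquad(s\downarrow0), \tag{15}$$

uniformly for bounded $y$.

**Proposition 2.** *Let $2\le\dim E=N<\infty$, let $\delta f$ be continuous, and let $S=\{x:\|x\|=\rho\}$ with $0<\rho\le\rho_0$. Assume:*

(a) *$m(x,y)\ne0$ for $x\in S$ and $0<\|y\|\le\rho$;*

(b) *$M(a)$ is invertible for some $a\in S$;*

(c) *for $\varepsilon=1$ or for $\varepsilon=-1$, the map $x\mapsto m(x,\varepsilon x)$ from $S$ to $E\setminus\{0\}$ is homotopic to an even map.*

*Then $m|_{S\times S}$ has type $(d_1,d_2)$ with $d_1$ odd and $d_2=\pm1$. In particular, $N\in\{2,4,8\}$.*

Proof. By (a), (b) and (15), the maps $y\mapsto s^{-1}m(a,sy)$, $0<s\le1$, extend to a homotopy in $E\setminus\{0\}$ between $m(a,\cdot)$ and the invertible linear map $M(a)$. Hence $d_2=\pm1$.

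The group $H_{N-1}(S\times S;\mathbb Z)$ is freely generated by the classes of the two factors, and $x\mapsto\varepsilon x$ has degree $\varepsilon^N$. So the map in (c) has degree $d_1+\varepsilon^Nd_2$.

An even map factors through the covering $S\to\mathbb RP^{N-1}$. This covering induces zero on $H_{N-1}(\,\cdot\,;\mathbb Z/2)$, so an even map has even degree. Thus $d_1+\varepsilon^Nd_2$ is even and $d_1$ is odd. Now apply (T1). ∎

We come to the main result.

**Theorem 2.** *Let $\dim E=N<\infty$, let $\delta f$ be a continuous consistent approximation of $f'$, and suppose the estimates are two-sided.*

(a) *If $\delta f$ is a divided difference, or if $f$ is twice Fréchet-differentiable at $x^*$, then $N\in\{1,2,4,8\}$.*

(b) *If $\delta f$ is a symmetric divided difference, then $N\in\{1,2\}$.*

Proof. We may assume $N\ge2$. Take $\kappa$ and $\rho$ from (14). Then hypothesis (a) of Proposition 2 holds. By (14) and (15), $\|M(a)y\|\ge\kappa\rho\|y\|$ for $a\in S$ and all $y$, so hypothesis (b) holds too. It remains to check hypothesis (c).

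Suppose first that $\delta f$ is a divided difference. Then $2\,\delta f(x,-x)x=f(x)-f(-x)$, and therefore

$$m(x,-x)=-\tfrac12\big(f(x)+f(-x)\big). \tag{16}$$

This is an even map, so we may take $\varepsilon=-1$.

Suppose instead that $f''(0)$ exists. Then

$$m(y,y)=f'(y)y-f(y)=\tfrac12f''(0)(y,y)+o(\|y\|^2).$$

By (14), the maps $x\mapsto s^{-2}m(sx,sx)$, $0<s\le1$, have norm at least $\kappa\rho^2$ on $S$. As $s\downarrow0$ they converge uniformly to the even map $\frac12f''(0)(x,x)$. So we may take $\varepsilon=1$. In both cases Proposition 2 gives part (a).

For part (b), observe that (6) yields $m(x,y)=\delta f(x,y)x-f(x)$. For a symmetric divided difference this means

$$m(x,y)=m(y,x). \tag{17}$$

Hence $d_1=d_2=\pm1$. Retract $m|_{S\times S}$ onto $S$ and, if necessary, compose it with a homeomorphism of degree $-1$. The result is a symmetric map of type $(1,1)$, and (T2) gives $N=2$. ∎

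A scalar $C^2$ function with $f''(x^*)\neq0$ is strictly convex or concave near $x^*$. The secant step from two other nearby points therefore never lands on $x^*$. In most dimensions, a nondegeneracy condition of the same kind forces it to land there for some pair.

**Theorem 3.** *Let $\dim E$ be finite and different from $1,2,4,8$, and let $\delta f$ be a continuous divided difference. Suppose $\delta f(a,x^*)-f'(x^*)$ is invertible for some $a$ with $0<\|a-x^*\|\le\rho_0$. Then there are starting points with*

$$0<\|x_0-x^*\|\le\|x_{-1}-x^*\|=\|a-x^*\|\qquad\text{and}\qquad x_1=x^*.$$

Proof. Take $\rho=\|a\|$ in Proposition 2. Hypothesis (b) is assumed. If hypothesis (a) held, then (16) would give hypothesis (c), and the dimension would be 2, 4 or 8. So $m(x,y)=0$ for some $x,y$ with $0<\|y\|\le\|x\|=\rho$. By (11), this pair gives $x_1=0$. ∎

To construct examples, let $\circ$ be a bounded bilinear product on $E$, not necessarily associative, and put

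$$\gamma=\inf\{\|u\circ v\|:\|u\|=\|v\|=1\}.$$

Consider

$$f(x)=x+x\circ x,\qquad\delta f(x,y)v=v+x\circ v+v\circ y. \tag{18}$$

Expanding the products shows that $\delta f$ is a continuous divided difference and that $m(x,y)=x\circ y$. It is symmetric when $\circ$ is commutative. By Proposition 1, the estimates for (18) at $x^*=0$ are two-sided exactly when $\gamma>0$.

Algebras with $\gamma>0$ are known as nearly absolute-valued algebras [7]. The infinite-dimensional one below is a symmetrized form of a construction of Urbanik and Wright [18].

**Theorem 4.** *Let $E$ have dimension $1,2,4$ or $8$, or let $E=\ell^p(\Gamma)$ with $1\le p<\infty$ and $\Gamma$ infinite. Then there are a quadratic operator on $E$ and a continuous divided difference for which the estimates are two-sided. In dimensions $1$ and $2$, and on $\ell^p(\Gamma)$, the divided difference can be taken symmetric.*

Proof. In finite dimension, transport the multiplication of the real numbers, complex numbers, quaternions or octonions to $E$ by a linear isomorphism. There are no zero divisors, so $\gamma>0$ by compactness. The first two of these products are commutative.

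For $E=\ell^p(\Gamma)$, a bijection of $\Gamma\times\Gamma$ with $\Gamma$ gives an isometry $J\colon\ell^p(\Gamma\times\Gamma)\to E$. The product

$$u\circ v=J(u\otimes v+v\otimes u)$$

is bounded and commutative. Let $u,v$ be unit vectors with norming functionals $\lambda_1,\lambda_2$. We choose $\lambda$ with $\|\lambda\|\le1$ and $|\lambda(u)|,|\lambda(v)|\ge\frac13$ as follows. Take $\lambda_1$ if $|\lambda_1(v)|\ge\frac13$. Failing that, take $\lambda_2$ if $|\lambda_2(u)|\ge\frac13$. Otherwise take $(\lambda_1+\lambda_2)/2$.

The functional $\lambda\otimes\lambda$ has norm at most 1 on $\ell^p(\Gamma\times\Gamma)$. Hence $\|u\circ v\|\ge2|\lambda(u)\lambda(v)|\ge\frac29$. In every case (18) is the required example. ∎

Theorems 2 and 4 settle the question for real Hilbert spaces. A continuous divided difference with two-sided estimates exists precisely when the dimension is $1,2,4,8$ or infinite. A symmetric one exists precisely when it is $1,2$ or infinite.

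The usual coordinatewise divided difference, on a box in $\mathbb R^N$, is more restricted still. Its first column is the mean of $\partial_1f$ over the segment from $y$ to $(x^1,y^2,\dots,y^N)$. For $N\geq2$, $x=te_2$ and $y=se_1$, this gives $\delta f(x,y)y=f(y)$, that is, $m(x,y)=0$. So its estimates can be two-sided only for $N=1$.

We next ask whether it helps to discard the first few steps, or to replace $\pi_n$ by another function of the same two step lengths. Let $\delta f$ be Fréchet-differentiable at $(x^*,x^*)$, and define a bounded bilinear product on $E$ by

$$u\circ v=\frac d{dt}\Big|_{t=0}f'(x^*)^{-1}\,\delta f(x^*+tu,x^*)\,v. \tag{19}$$

In finite dimension we call it *nondegenerate* if $R_w\colon u\mapsto u\circ w$ is invertible for at least one $w$. Nondegenerate products are open and dense, both among all products and among commutative ones. Indeed, for $w=(1,\dots,1)$, $\det R_w$ is a polynomial in the structure constants which is nonzero for coordinatewise multiplication. For (7), nondegeneracy means that $f''(x^*)(\cdot,w)$ is invertible for some $w$.

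**Theorem 5.** *Let $\delta f$ be Fréchet-differentiable at $(x^*,x^*)$, and let $\gamma$ refer to the product (19).*

(a) *If $\gamma>0$, the estimates are two-sided from step 2, and from step 1 if $\delta f$ is a divided difference.*

(b) *Conversely, $\gamma>0$ in each of the following cases:*

- (i) *the estimates are two-sided;*
- (ii) *$E$ is finite-dimensional, the product is nondegenerate, and the estimates are two-sided from some step $k$;*
- (iii) *$\delta f$ is continuous, the product is not identically zero, and there are a function $\psi$ and numbers $\kappa,\rho>0$ such that (9) implies*
$$\kappa\,\psi(q_0,r_0)\le\|x_1-x^*\|\le\psi(q_0,r_0),$$
*where $q_0=\|x_0-x_{-1}\|$ and $r_0=\|x_1-x_0\|$.*

(c) *If $\gamma>0$ and $\dim E=N<\infty$, then $N\in\{1,2,4,8\}$. If moreover $\delta f$ is a symmetric divided difference, then $N\le2$.*

Proof. Differentiability provides a second bounded bilinear map $\diamond$ with

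$$\delta f(x,y)v=v+x\circ v+v\diamond y+o(\|x\|+\|y\|)\|v\|.$$

Hence, for $\|y\|\le\|x\|\to0$,

$$m(x,y)=x\circ y+\big[y+y\diamond y-f(y)\big]+o(\|x\|\|y\|). \tag{20}$$

The bracket is $O(\|y\|^2)$ by (10). For a divided difference it is $o(\|y\|^2)$, because then $f(y)=\delta f(0,y)y$. Since $\delta f(x,y)^{-1}=I+O(\|x\|)$, we obtain

$$x_{n+1}=x_{n-1}\circ x_n+O(\|x_n\|^2)+o(\|x_{n-1}\|\|x_n\|). \tag{21}$$

This holds as $\rho\to0$, uniformly in $n\ge0$ and in the starting points (9). For a divided difference the $O$-term can be omitted.

(a) For $n\ge1$, (12) gives $\|x_n\|\le4H\rho\|x_{n-1}\|$, so the $O$-term in (21) is absorbed by the last term. For small $\rho$ we conclude that

$$\|x_{n+1}\|\ge\tfrac12\gamma\|x_{n-1}\|\|x_n\|$$

for $n\ge1$, and also for $n=0$ in the case of a divided difference. Now use (13).

(b) Suppose the estimates are two-sided from step $k$. Given $u_{-1}\ne0$ and $u_0$, define

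$$u_{n+1}=u_{n-1}\circ u_n,\qquad p_{-1}=1,\quad p_0=2,\quad p_{n+1}=p_{n-1}+p_n.$$

Start (1) at $x_{-1}=tu_{-1}$ and $x_0=t^2u_0$. These points satisfy (9) for small $t>0$. Since $2p_n>p_{n+1}$, induction and (21) give, for each fixed $n$,

$$x_n=t^{p_n}(u_n+o(1))\qquad(t\downarrow0).$$

By (4) and (13), $\|x_k\|\ge\frac\kappa4\|x_{k-2}\|\|x_{k-1}\|$. Dividing by $t^{p_k}$ and letting $t\downarrow0$, we get

$$\|u\circ v\|\ge\tfrac\kappa4\|u\|\,\|v\| \tag{22}$$

for $(u,v)=\Phi^{k-1}(u_{-1},u_0)$, where $\Phi(u,v)=(v,u\circ v)$. By continuity, (22) holds on the closure of the range of $\Phi^{k-1}$. For $k=1$ this settles case (i).

In case (ii), $\det R_v$ is a nonzero polynomial in $v$. The range of $\Phi$ contains every pair $(v,w)$ with $\det R_v\ne0$, so it is dense. A continuous map with dense range carries dense sets to dense sets. Therefore $\Phi^{k-1}$ has dense range, and (22) holds everywhere.

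In case (iii), fix unit vectors $u,v$ and take $x_0=sv$ and $x_{-1}=sv+tu$, where $t^2/2\le s\le3t^2$. For small $t>0$ these points satisfy (9), and $q_0=t$. The number $r_0$ depends continuously on $s$ and lies in $[s/2,3s/2]$. So we can choose $s$ with $r_0=t^2$.

By (12), $\|x_1\|=o(s)$, whence $s/t^2\to1$. Then (21) gives $t^{-3}\|x_1\|\to\|u\circ v\|$. The value $\psi(t,t^2)$ does not depend on $u,v$. It follows that $\|u\circ v\|\ge\kappa\|u'\circ v'\|$ for all unit vectors $u,v,u',v'$. Since the product is not identically zero, $\gamma>0$.

(c) Apply Theorem 2 to the problem (18) built from the product (19). If the original $\delta f$ is a symmetric divided difference, (20) gives $t^{-2}m(tu,tv)\to u\circ v$ for unit vectors $u,v$. By (17) the product is then commutative, so (18) is symmetric as well. ∎

The continuity in Theorem 2, the alternative in its part (a), and the nondegeneracy in Theorem 5 are all needed.

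**Proposition 3.** *On $\mathbb R^N$, for every $N\ge1$, there exist:*

(a) *a quadratic $f$ and a smooth symmetric divided difference whose estimates are two-sided from step 3;*

(b) *a quadratic $f$ and a symmetric divided difference, not required to be continuous, whose estimates are two-sided;*

(c) *an operator $f$ and a continuous consistent approximation of $f'$ whose estimates are two-sided.*

Proof. We use the Euclidean norm $|\cdot|$ and fix a unit vector $e$.

(a) Take (18) with $u\circ v=\langle u,v\rangle e$. Then $m(x,y)=\langle x,y\rangle e$, and $e$ is an eigenvector of every $\delta f(x,y)$. By (11), $x_n\in\mathbb Re$ for $n\ge1$. So $|m(x_{n-1},x_n)|=|x_{n-1}||x_n|$ for $n\ge2$, and (12) and (13) give the claim.

(b) Keep the same $f$. For $x\ne y$, let $p$ be the point nearest to $0$ on the line through $x$ and $y$. Let $\sigma=1$ if $\langle x,y\rangle\ge0$ and $\sigma=-1$ otherwise. Whenever $x\ne y$ and $p\ne0$, add to the divided difference in (a) the operator

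$$v\mapsto\sigma\,|x-y|\,\langle p/|p|,v\rangle\,e.$$

This operator is symmetric in $x,y$, annihilates $x-y$, and has norm $|x-y|\le|x-z|+|y-z|$. So (5) and (6) remain true, with $H=2$.

The number $|x-y||p|$ is the area of the parallelogram spanned by $x$ and $y$. Hence, in all cases,

$$|m(x,y)|=|\langle x,y\rangle|+\big(|x|^2|y|^2-\langle x,y\rangle^2\big)^{1/2}\ge|x||y|.$$

(c) Take $f(x)=x+|x|x$, whose derivative is Lipschitz, and $\delta f(x,y)=f'(y)+|x-y|I$. Then (5) holds, and $m(x,y)=(|y|+|x-y|)y$. Again $|m(x,y)|\ge|x||y|$. ∎

## III. Applications

The equation used in [3] makes sense in any finite-dimensional real algebra with unit:

$$f(x)=x^2-16,\qquad\delta f(x,y)v=xv+vy,\qquad x^*=4.$$

The product (19) is $uv/8$. We measure the overestimation by

$$\theta_n=\frac{\pi_n}{8\|x_n-4\|}.$$

First let $E$ be the real numbers, complex numbers, quaternions or octonions, with the Euclidean norm. From (1) and (6),

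$$f(x_n)=\big(\delta f(x_n,x_{n-1})-\delta f(x_{n-2},x_{n-1})\big)(x_n-x_{n-1})=(x_n-x_{n-2})(x_n-x_{n-1}).$$

Since $f(x)=(x-4)(x+4)$ and the norm is multiplicative,

$$\|x_n-4\|=\frac{\|x_n-x_{n-2}\|\,\|x_n-x_{n-1}\|}{\|x_n+4\|}.$$

So $\theta_n\to1$ for all starting points (9) with $\rho$ small and $x_0\ne4$. When $a_0>0$, the ratio of Potra's bound (8) to the error tends to $4/a_0$. For the data $x_{-1}=3$, $x_0=3.2$, $a_0=1.8$ of [3], this limit is $2.22\ldots$, in agreement with the row $n=4$ of the table there.

Now let $E=\mathbb R[\tau]/(\tau^3)$, normed by the sum of the absolute values of the coefficients. This space has dimension 3 and the product is nondegenerate. By Theorem 5, the estimates are not two-sided from any step. For example, $x_{-1}=4+\varepsilon\tau$ and $x_0=4+\varepsilon\tau^2$ give $x_1=4$ exactly.

In this algebra the failure also shows along almost every run near $x^*$. Let the constant terms of $x_{-1}$ and $x_0$ be positive and different from 4. As in the scalar case, $w_n=(x_n-4)/(x_n+4)$ satisfies $w_{n+1}=w_{n-1}w_n$. Write

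$$w_n=\omega_n\exp(s_n\tau+b_n\tau^2),\qquad0<|\omega_n|<1.$$

Then $\omega_{n+1}=\omega_{n-1}\omega_n$, both $s_n$ and $b_n$ obey the Fibonacci recurrence, and

$$\|w_n\|=|\omega_n|\big(1+|s_n|+|\tfrac12s_n^2+b_n|\big)\longrightarrow0.$$

It follows that $\|x_n-4\|\sim8\|w_n\|$ and $\pi_n\sim64\|w_{n-1}\|\|w_{n-2}\|$. Unless $s_{-1}+\varphi s_0=0$, we have $s_n\sim A\varphi^n$ with $A\ne0$, while $b_n=O(\varphi^n)$. Therefore

$$\theta_n\sim\frac{\|w_{n-1}\|\,\|w_{n-2}\|}{\|w_n\|}\sim\tfrac12A^2\varphi^{2n-6}.$$

The table gives $\theta_n$ to three significant digits, with $x_{-1}=3$ in both columns. In the last column $w_{-1}=-\frac17$ and $w_0=-\frac19\exp\tau$, so the constant terms of the iterates are the scalar iterates of [3].

| $n$ | $E=\mathbb R$, $x_0=3.2$ | $E=\mathbb R[\tau]/(\tau^3)$, $x_0=3.2-0.72\tau-0.288\tau^2$ |
|---|---|---|
| 2 | 1.36 | 1.80 |
| 4 | 1.00 | 2.30 |
| 6 | 1.00 | 7.70 |
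| 8 | 1.00 | 39.0 |
| 10 | 1.00 | 237 |

In the scalar run, $\pi_n/8$ is asymptotically equal to the error. In the three-dimensional run, every fixed positive multiple of $\pi_n$ eventually exceeds the error by an arbitrarily large factor.
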